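# Federated Learning in the Presence of Sample-Dependent Device Unavailability

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a device may abandon a round after it has started computing. The guarantees of Memory-augmented Impatient Federated Averaging (MIFA) allow arbitrary patterns of such failures, provided the pattern is independent of the sampled data. We ask what can be learned when a failure may depend on the update it destroys, and the only promise is that no device misses more than $\nu$ consecutive rounds. MIFA then has a permanent bias. Learning remains possible, but $\nu$ moves from the constant of the convergence rate into its exponent. With $N$ devices and $T$ rounds, the optimal rate is $(NT)^{-1/(\nu+1)}$ for strongly convex objectives, and $(NT)^{-1/(\nu+2)}$ for non-convex objectives and zero-respecting algorithms. Both rates are attained by weighting each update exponentially in the length of the absence that precedes it. In the strongly convex case we also show that the benefit of more devices saturates, that the error can vanish exactly when $\nu=o(\log T)$, and that the rate has a phase transition at $\nu+2$ noise moments.

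## 1 Introduction

Federated learning trains one model on data held by many devices, which send updates to a server but are not under its control [2]. Some of the requested updates never arrive. Gu, Huang, Zhang and Huang [1] measure this by the number $\tau(t,i)$ of consecutive rounds that device $i$ has missed at round $t$. Their algorithm, MIFA, replaces a missing update with the last one received from the same device. Suppose $\tau(t,i)\le\nu$ and each device computes $K$ stochastic gradients of variance $\sigma^2$ per round. The leading term of MIFA's error on $\mu$-strongly convex problems is then $\mathcal O\big((\nu+1)\sigma^2/(\mu NKT)\big)$, so bounded inactivity costs a constant factor.

The model of [1] is motivated by devices that stop in the middle of a computation, and it allows adversarial patterns. Its analysis, however, holds the pattern fixed and averages over the gradient noise. A computation can also fail *because of* its data. A long example can cause a timeout, and a large gradient can cause an overflow. The missing updates are then systematically different from the delivered ones.

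This raises a question: *does bounded inactivity alone suffice for learning when failures depend on the samples, and at what rate?* Selection on unobserved values usually leaves an irreducible error. Here the adversary may delete a fraction $\nu/(\nu+1)$ of all updates after reading them. It may also avoid ever reaching $\nu$ consecutive deletions, so that every delivered update is one it chose to deliver.

In this work we answer the question. Our contributions are as follows.

- We show that MIFA has error $\Omega(\nu\sigma^2/\mu)$ in the limit $T\to\infty$, for every $N$, even if availability depends only on updates already delivered.
- We propose *Geometrically Staked Federated Averaging* (GSFA). On strongly convex problems with condition number $\kappa$, its error is
$$\mathcal O\Big(\frac{\sigma^2}{\mu K}\Big[(NT)^{-\frac1{\nu+1}}+(\sqrt\kappa/T)^{\frac1\nu}\Big]\Big)$$
plus an exponentially decaying term. We prove the same expression with $\kappa=1$ as a lower bound for all randomized algorithms. The constants are universal.
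- We determine the rate when the noise has $\alpha>2$ bounded moments, $\alpha\ne\nu+2$. The exponent improves with $\alpha$ up to $\nu+2$ and is constant afterwards.
- For non-convex objectives, we show that the usual $\epsilon^{-4}$ complexity of finding an $\epsilon$-stationary point becomes $\epsilon^{-2\nu-4}$, with a matching lower bound for zero-respecting algorithms.

## 2 Related work

**Federated learning with unavailable devices.** MIFA [1] and FedLaAvg [3] reuse stored updates. FedAU [4] weights a device by an estimate of its mean participation interval. FedAWE [5] weights an update by the time since the device last participated. Our weights use the same statistic as FedAWE but grow exponentially in it. Tyurin [6] gives tight complexities for arbitrarily varying computation speeds that are independent of the samples. These works do not address selection on the current sample. Jiang, Yu and Li [7] do allow sample-dependent non-response in a variance-reduced method, under a bound on the number or total weight of the missing responses.

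**Missing data.** In statistical terms, our updates are missing not at random. Ma, Verchand, Berrett, Wang and Samworth [8] find minimax rates for mean estimation when observations are censored independently according to their values. For distributions with bounded variance, their rates contain a term that does not vanish with the sample size. Our constraint on consecutive deletions is of a different kind, and we know of no earlier minimax analysis under it.

**Comparison with the closest work.** Su, Xiang, Xu and Yang [9] study an adversary with the same information as ours, including the current samples. It may silence a fraction $\varepsilon$ of the sampled clients in each round. They prove matching error floors of order $\varepsilon(G^2+\sigma^2)$, where $G$ bounds the heterogeneity. We give this adversary the inactivity constraint of [1] instead. It can then silence most updates, including entire rounds, yet the floor disappears and no heterogeneity bound is needed.

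**Borrowed tools.** Our weighting rule adapts the gambler's martingale, which raises the stake after each loss. The outer loop is Nesterov's method [10] with inexact gradients [11] and growing batches [12]. The lower bounds use Le Cam's method [13], Doob's $h$-transform, and the zero-chain construction of [14, 15].

## 3 Problem Setup

We minimize $f(w)=\frac1N\sum_{i=1}^Nf_i(w)$ over $\mathbb R^d$, starting from $w_0$ with $f(w_0)-f^*\le\Delta$, where $f^*=\inf f$. Device $i$ has a stochastic gradient oracle $g_i(w,\xi)$. All seeds $\xi$ are independent, and those of one device are identically distributed. Round $t$ proceeds as follows.

1. The server assigns a task to each device. The device receives $K$ fresh seeds and may query its oracle once per seed, at adaptively chosen points.
2. An adversary sees the whole history, including the seeds of round $t$, and chooses the set $\mathcal A(t)$ of active devices.
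3. The server learns $\mathcal A(t)$ and the oracle answers of the active devices. The work of every other device is erased, also from that device, and its seeds cannot be replayed.

A device that is offline for the whole round is a special case. Following [1], let $\tau(t,i)=0$ if $i\in\mathcal A(t)$ and $\tau(t,i)=\tau(t-1,i)+1$ otherwise, with $\tau(0,i)=0$.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2.** For all $i$ and $w$, $\mathbb E g_i(w,\xi)=\nabla f_i(w)$ and $\mathbb E\|g_i(w,\xi)-\nabla f_i(w)\|^2\le\sigma^2$.

**Assumption 3.** For an integer $\nu\ge1$, $\tau(t,i)\le\nu$ for all $t$ and $i$.

We call round $t$ *forced* for device $i$ if $\tau(t-1,i)=\nu$. The device must then be active. Three natural approaches fail in this setup.

- **Averaging each device's delivered updates.** This corrects unequal participation across devices, but not selection among the samples of one device.
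- **Using only forced rounds.** These updates are unbiased, but there may be none.
- **MIFA.** Each update is used until the next one arrives. Its total weight is therefore set by the absence that *follows* it, when its noise is already known.

The last defect appears even if the adversary never looks at a current sample.

**Proposition 3.1.** *Let $K=1$ and $f_i(w)=\frac\mu2w^2$. For every $N$, there are bounded noise and an adversary satisfying Assumptions 2 and 3 with the following properties. All devices are active in round 1, and $\mathcal A(t)$ depends only on earlier rounds. For any non-increasing learning rates with $\eta_t\to0$ and $\sum_t\eta_t=\infty$, MIFA satisfies*
$$\liminf_{T\to\infty}\ \mathbb Ef(w_T)-f^*\ \ge\ \frac{\nu^2\sigma^2}{8(\nu+1)\mu}.$$
*The same holds for the averaged output of [1, Theorem 5.1].*

This does not contradict [1], whose theorems concern a fixed availability sequence.

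## 4 Geometrically Staked Federated Averaging (GSFA)

GSFA divides the rounds into blocks and estimates one gradient per block. Each device has a quota $B$ of weight to deliver during the block. Before each round, the server places a *stake* on every device. If the device responds, its update is counted with that weight. If it does not, the next stake is multiplied by $\rho\ge2$, subject to the remaining quota.

> **Algorithm 1: GSFA**
>
> **Server executes:** set $z_0=w_0$. For $h=1,\dots,H$:
> 1. $y_h\leftarrow(w_{h-1}+\theta z_{h-1})/(1+\theta)$
> 2. $G_h\leftarrow\text{Estimate}(y_h,B_h,\rho_h)$
> 3. $w_h\leftarrow y_h-G_h/L$
> 4. $z_h\leftarrow(1-\theta)z_{h-1}+\theta y_h-(\theta/\mu)G_h$ (omitted if $\theta=0$)
>
> **Estimate**$(w,B,\rho)$: set $G=0$ and $R^i=B$ for all $i$. In each of the next $B+\nu$ rounds $t$:
> 1. Set the stakes $s_t^i\leftarrow\min\{\rho^{\tau(t-1,i)},R^i\}$.
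> 2. Ask each device $i$ for the average $g_t^i$ of $K$ stochastic gradients at $w$.
> 3. For $i\in\mathcal A(t)$, set $G\leftarrow G+s_t^ig_t^i/(NB)$ and $R^i\leftarrow R^i-s_t^i$.
>
> Return $G$.

Stakes are fixed before the samples are drawn, so the stake-weighted noise over all rounds, delivered or not, has mean zero. To delete stakes $1,\rho,\dots,\rho^{j-1}$, the adversary must then deliver an update with stake $\rho^j$. It can therefore delete only an $\mathcal O(1/\rho)$ fraction of the weight, even when it deletes most of the updates. The price is a variance inflated by at most $\rho^\nu$. Balancing $1/\rho$ against $\rho^\nu/(NT)$ gives the exponent $1/(\nu+1)$.

**Discussion on implementation.** The server keeps a constant number of vectors and two scalars per device. It needs no table of past updates, and the length of each block is fixed in advance.

## 5 Convergence analysis for strongly convex objective functions

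**Assumption 4.** Each $f_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Theorem 5.1.** *Let Assumptions 1 to 4 hold. Set $\theta=\kappa^{-1/2}$, $H=\lfloor T/2^{\nu+4}\rfloor$, and*
$$B_h=2^{\nu+2}+\Big\lfloor\frac{\theta T}{36}e^{-\theta(H-h)/8}\Big\rfloor,\qquad\rho_h=\min\big\{(NB_h/\theta)^{\frac1{\nu+1}},\,B_h^{\frac1\nu}\big\}.$$
*Then GSFA uses at most $T$ rounds and, against every adversary,*
$$\mathbb Ef(w_H)-f^*\le\frac{225\sigma^2}{\mu K}\left[\Big(\frac{36}{NT}\Big)^{\frac1{\nu+1}}+\Big(\frac{36\sqrt\kappa}{T}\Big)^{\frac1\nu}\right]+4\Delta\exp\Big(-\frac{T}{2^{\nu+5}\sqrt\kappa}\Big).$$

Both polynomial terms are necessary.

**Proposition 5.1.** *For all $N,K,T,\nu\ge1$ and every randomized algorithm, there are a one-dimensional quadratic problem and an adversary satisfying Assumptions 1 to 4, with $w_0=0$ and $\Delta\le\sigma^2/(\mu K)$, such that the output $\hat w$ after $T$ rounds satisfies*
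$$\mathbb Ef(\hat w)-f^*\ge\frac{\sigma^2}{384\,\mu K}\Big[(NT)^{-\frac1{\nu+1}}+T^{-\frac1\nu}\Big].$$

For the first term, the adversary hides a rare event of probability $p$, which it can do unless the event occurs $\nu+1$ times in a row. For the second term, $N$ may be so large that many devices do reveal the event. We construct a second problem in which only a minority of devices ever experience it, and these devices provoke forced rounds on purpose. The server's observations have exactly the same law in the two problems.

**Remark 5.1 (Tightness and saturation).** Up to the exponential term, the two bounds match within a universal constant when $T\ge N^\nu\kappa^{(\nu+1)/2}$. For bounded $\kappa$ they match for every $N$, and devices beyond $N=T^{1/\nu}$ give no further improvement. If $\nu$ grows with $T$ and the other parameters are fixed, the minimax error over problems with $\Delta\le\sigma^2/(\mu K)$ tends to zero if and only if $\nu=o(\log T)$.

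**Remark 5.2 (Average versus maximum inactivity).** The leading terms in [1] depend on average inactivity. Here the maximum sets the exponent. In the instance for the first term of Proposition 5.1, a device misses each round with conditional probability at most $\frac12(NT)^{-1/(\nu+1)}$, so its expected inactivity tends to zero. Moreover, we may place the instance for $N=1$ on one device and make all others noiseless and always active. This still gives error $\Omega\big(\sigma^2T^{-1/(\nu+1)}/(\mu KN^2)\big)$.

**Remark 5.3 (Unknown $\nu$).** For $j=1,2,\dots$, run GSFA afresh with guess $\nu=j$ and budget $\lfloor T/2^j\rfloor$. Abandon the run if some device misses $j+1$ consecutive rounds of it, and output the result of the first completed run. Run $\nu$ cannot be abandoned. A completed run $j$ coincides with a run against the adversary modified to respect the bound $j$. The expected error is thus at most the sum over $j\le\nu$ of the corresponding bounds in Theorem 5.1. For $T\ge2^\nu\sqrt\kappa$, this multiplies the bound by $\mathcal O(\nu)$ and replaces $2^{\nu+5}$ with $4^{\nu+3}$.

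### 5.1 Case Study: noise with higher moments

Without deletions, two noise moments already give the best rate. With deletions, lighter tails limit what the adversary can hide.

**Theorem 5.2.** *Let Assumptions 1 to 4 hold with $K=1$. Let $\alpha\in(2,\infty]$, $\alpha\ne\nu+2$, and $\gamma=1-1/\alpha$. Suppose $\|g_i(w,\xi)-\nabla f_i(w)\|$ has $L^\alpha$ norm at most $\sigma$ for all $i$ and $w$. A variant of GSFA that uses at most $T$ rounds satisfies*
$$\mathbb Ef(w_H)-f^*\le\frac{C_{\alpha,\nu}\,\sigma^2}{\mu}\Big[(NT)^{-\frac2{\nu+2}}+(NT)^{-\frac{2\gamma}{\nu+1}}+(\sqrt\kappa/T)^{\frac{2\gamma}\nu}\Big]+4\Delta\exp\Big(-\frac{T}{2^{\nu+5}\sqrt\kappa}\Big).$$
*Conversely, for a universal $c>0$, every randomized algorithm has error at least $c\sigma^2/\mu$ times the bracket with $\kappa=1$ on some such problem with $\Delta\le\sigma^2/\mu$.*

The second term in the bracket decays more slowly than the first exactly when $\alpha<\nu+2$. Any number of moments above $\nu+2$ gives the same leading rate $(NT)^{-2/(\nu+2)}$ as bounded noise. In particular, even bounded noise and $\nu=1$ slow the rate from $(NT)^{-1}$ to $(NT)^{-2/3}$. The variant sorts the centered updates by magnitude and raises stakes faster for the larger ones.

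## 6 Convergence result for non-convex objective functions

**Theorem 6.1.** *Let Assumptions 1 to 3 hold and $0<\epsilon^2\le L\Delta$. Run GSFA with $\theta=0$, $H=\lceil4L\Delta/\epsilon^2\rceil$, and the constant parameters*
$$\rho=\max\Big\{2,\frac{60\sigma^2}{K\epsilon^2}\Big\},\qquad B=\Big\lceil\frac{\rho^{\nu+1}}N+\rho^\nu\Big\rceil.$$
*A uniformly random $\hat w\in\{w_0,\dots,w_{H-1}\}$ satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$, and the number of rounds is at most*
$$\frac{10L\Delta}{\epsilon^2}\Big(\frac{\rho^{\nu+1}}N+\rho^\nu\Big).$$

An algorithm is *zero-respecting* if each query, and the output, is supported on coordinates where some available oracle answer is nonzero. The available answers are those delivered in earlier rounds and the querying device's own earlier answers in the current round.

**Proposition 6.1.** *Let $c=1/30000$ and $0<\epsilon^2\le c\min\{L\Delta,\sigma^2\}$. There are a problem with $w_0=0$ and an adversary satisfying Assumptions 1 to 3 on which every randomized zero-respecting algorithm with $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ needs*
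$$T\ge\frac{cL\Delta}{N\epsilon^2}\Big(\frac{c\sigma^2}{K\epsilon^2}\Big)^{\nu+1}.$$

When $N\le\sigma^2/(K\epsilon^2)$, the two results agree up to a universal constant factor in $\epsilon$. For large $T$, the optimal squared gradient norm in this class is therefore
$$\Theta\left(\Big(\frac{\sigma^2}K\Big)^{\frac{\nu+1}{\nu+2}}\Big(\frac{L\Delta}{NT}\Big)^{\frac1{\nu+2}}\right).$$
Setting $\nu=0$ in this formula gives the usual rate $\sqrt{L\Delta\sigma^2/(NKT)}$.

## 7 Conclusions and Discussions

Bounded inactivity suffices for learning even when failures depend on the samples. Its cost depends on what the adversary sees. For strongly convex problems with $K=1$ and large $T$, the error in units of $\sigma^2/\mu$ is as follows. The first and last rows are proved in Appendix G.

| Seeds seen before choosing $\mathcal A(t)$ | Minimax error |
|---|---|
| Through round $t-1$ | $\mathcal O\big((\nu+1)/(NT)\big)$ |
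| Through round $t$ | $\Theta\big((NT)^{-1/(\nu+1)}\big)$ |
| Through round $t+1$, with $\nu\ge2$ | $\Omega(1)$ |

Our lower bounds rely on aborted work being lost. They do not apply to a system that retries the same minibatch until it succeeds, and they show how much such a mechanism can be worth.

Several questions remain open. We do not know whether the factor $\kappa^{1/(2\nu)}$ in the second term of Theorem 5.1 is necessary, or the exact rate at $\alpha=\nu+2$. In the non-convex case, our lower bound covers only the leading term and only zero-respecting algorithms.

---

## Appendix A. The bias of MIFA

We prove Proposition 3.1. Let $g_i(w,\xi)=\mu w+\xi$. The seed equals $\xi_+=\sigma\sqrt{\nu+1}$ with probability $1/(\nu+2)$ and $\xi_-=-\sigma/\sqrt{\nu+1}$ otherwise. It has mean zero and variance $\sigma^2$. After delivering $\xi_+$, a device misses exactly $\nu$ rounds. After delivering $\xi_-$, it stays active.

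The stored noise of a device, together with $\tau(t,i)$, forms a finite irreducible aperiodic Markov chain. Its stationary law gives mass $1/2$ to $(\xi_-,0)$ and mass $1/(2\nu+2)$ to each $(\xi_+,j)$, $0\le j\le\nu$. The average stored noise $\bar\xi_t$ therefore satisfies
$$\mathbb E\bar\xi_t\to b:=\frac{\xi_++\xi_-}2=\frac{\sigma\nu}{2\sqrt{\nu+1}}.$$

The MIFA update is $w_{t+1}=w_t-\eta_t\big(\frac\mu N\sum_iw_{t-\tau(t,i)}+\bar\xi_t\big)$. Put $W_t=\max_{u\le t}|w_u|$. For $t>\nu$,
$$w_{t+1}=(1-\mu\eta_t)w_t-\eta_t(\bar\xi_t+r_t),\qquad|r_t|\le\mu\nu\eta_{t-\nu}(\mu W_t+\xi_+).$$
Once $\mu\nu\eta_{t-\nu}\le1/2$, this gives
$$|w_{t+1}|\le(1-\mu\eta_t/2)W_t+\tfrac32\eta_t\xi_+\le\max\{W_t,3\xi_+/\mu\}.$$
Hence $W_t$ is bounded by a deterministic constant, and $r_t\to0$ uniformly.

The sequence $x_t=\mathbb Ew_t+b/\mu$ now obeys $x_{t+1}=(1-\mu\eta_t)x_t+o(\eta_t)$. Since $\sum_t\eta_t=\infty$, it tends to zero, and so do its polynomially weighted averages. Jensen's inequality gives the lower bound $b^2/(2\mu)$ for both outputs. ∎

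## Appendix B. Proof of convergence for strongly convex objective functions

### B.1 Additional notation

Let $\mathcal F_t$ contain everything up to the end of round $t$, including erased samples, and let $a_t^i=\mathbf 1\{i\in\mathcal A(t)\}$. The stake $s_t^i$ is $\mathcal F_{t-1}$-measurable. For an inactive device, $g_t^i$ denotes the update it would have delivered. Sums over $t$ range over one call of Estimate, and we always require
$$\rho\ge2,\qquad\rho^\nu\le B.\tag{1}$$

### B.2 Preliminary lemmas

**Lemma B.1 (Stakes).** *Under (1), for every device and every availability sequence satisfying Assumption 3,*
$$\sum_ts_t^ia_t^i=B,\qquad\sum_ts_t^i(1-a_t^i)\le\frac{4B}\rho,\qquad\sum_ts_t^i\le3B.$$

*Proof.* Split the block, up to the device's last active round, into runs. Each run consists of zero or more inactive rounds followed by one active round. At most $\nu$ rounds remain at the end, so the runs cover at least $B$ rounds. If a run ends at round $t$ and $j=\tau(t-1,i)$, its length is at most $j+1\le\rho^j$.

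Suppose the quota is never exhausted. Then every run delivers its full stake $\rho^j$, and these stakes sum to at least $B$, a contradiction. This proves the first claim.

Stakes vanish once the quota is exhausted, so consider only the runs up to that moment. The inactive rounds of a run carry total stake at most $\rho^{j-1}+\rho^{j-2}+\dots\le2\rho^j/\rho$. Every run but the last delivers $\rho^j$, and these values sum to at most $B$. For the last run, $\rho^j\le\rho^\nu\le B$. This proves the second claim. The third follows from the first two and $\rho\ge2$. ∎

Let $\zeta_t^i$ be $\mathcal F_t$-measurable vectors that, given $\mathcal F_{t-1}$, have mean zero and are independent across $i$. We decompose their delivered average as
$$\frac1{NB}\sum_{i,t}s_t^ia_t^i\zeta_t^i=M-D,\qquad M=\frac1{NB}\sum_{i,t}s_t^i\zeta_t^i,\qquad D=\frac1{NB}\sum_{i,t}s_t^i(1-a_t^i)\zeta_t^i.\tag{2}$$
The term $M$ has mean zero given the history before the call.

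**Lemma B.2 (Variance and selection error).** *Let $2\le r<\infty$. Suppose $\mathbb E[\|\zeta_t^i\|^r\mid\mathcal F_{t-1}]\le U_i$, where $U_i$ is determined before the call and $\mathbb EU_i\le u$.*

*(a) If $r=2$, then $\mathbb E\|M\|^2\le3u\rho^\nu/(NB)$.*

*(b) $\mathbb E\|D\|^2\le(4/\rho)^{2-2/r}(3u)^{2/r}$.*

*(c) If $\|\zeta_t^i\|\le v$ almost surely, then $\|D\|\le4v/\rho$.*

*Proof.* Since $s_t^i$ is $\mathcal F_{t-1}$-measurable, Lemma B.1 gives
$$\mathbb E\sum_ts_t^i\|\zeta_t^i\|^r\le\mathbb E\Big[U_i\sum_ts_t^i\Big]\le3Bu.\tag{3}$$
The summands of $M$ are orthogonal in $L^2$ and $s_t^i\le\rho^\nu$, so (3) proves (a).

Write $D=\frac1N\sum_iD_i$. By Hölder's inequality and Lemma B.1,
$$\|D_i\|\le\Big(\frac4\rho\Big)^{1-1/r}\Big(\frac1B\sum_ts_t^i\|\zeta_t^i\|^r\Big)^{1/r}.$$
Square this, apply Jensen's inequality and (3), and use $\|D\|^2\le\frac1N\sum_i\|D_i\|^2$. This proves (b). Part (c) follows directly from Lemma B.1. ∎

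Take $\zeta_t^i=g_t^i-\nabla f_i(w)$, $r=2$ and $u=\sigma^2/K$. Every device delivers weight exactly $B$, so the output of Estimate satisfies
$$G-\nabla f(w)=M-D,\qquad\mathbb E\|M\|^2\le\frac{3\sigma^2\rho^\nu}{KNB},\qquad\mathbb E\|D\|^2\le\frac{12\sigma^2}{K\rho}.\tag{4}$$

### B.3 The descent lemma

Let $w_*$ minimize $f$, and put $\Phi_h=f(w_h)-f^*+\frac\mu2\|z_h-w_*\|^2$.

**Lemma B.3.** *Let $\theta=\kappa^{-1/2}$. Suppose $G_h=\nabla f(y_h)+M-D$, where $M$ has mean zero given the history before block $h$. Then*
$$\mathbb E\Phi_h\le\Big(1-\frac\theta2\Big)\mathbb E\Phi_{h-1}+\frac{3\theta}\mu\big(\theta\,\mathbb E\|M\|^2+\mathbb E\|D\|^2\big).$$

*Proof.* Write $g=\nabla f(y_h)$, $\delta=M-D$ and $v=(1-\theta)z_{h-1}+\theta y_h$, so that $z_h=v-(\theta/\mu)G_h$. Smoothness and $\theta^2/\mu=1/L$ give
$$f(w_h)\le f(y_h)-\tfrac1L\langle g,G_h\rangle+\tfrac1{2L}\|G_h\|^2,$$
$$\tfrac\mu2\|z_h-w_*\|^2=\tfrac\mu2\|v-w_*\|^2-\theta\langle G_h,v-w_*\rangle+\tfrac1{2L}\|G_h\|^2.$$
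Adding these yields
$$\Phi_h\le f(y_h)-f^*-\theta\langle g,v-w_*\rangle+\tfrac\mu2\|v-w_*\|^2-\theta\langle\delta,z_h-w_*\rangle.$$

By the definition of $y_h$, $\theta(v-w_*)=\theta(y_h-w_*)+(1-\theta)(y_h-w_{h-1})$. Strong convexity then gives
$$f(y_h)-\theta\langle g,v-w_*\rangle\le(1-\theta)f(w_{h-1})+\theta f^*-\tfrac{\theta\mu}2\|y_h-w_*\|^2.$$
Also, $\|v-w_*\|^2\le(1-\theta)\|z_{h-1}-w_*\|^2+\theta\|y_h-w_*\|^2$. Therefore
$$\Phi_h\le(1-\theta)\Phi_{h-1}-\theta\langle M-D,z_h-w_*\rangle.$$

The vector $z_h+(\theta/\mu)\delta$ is determined before the block. Hence
$$-\theta\,\mathbb E\langle M,z_h-w_*\rangle=\tfrac{\theta^2}\mu\mathbb E\langle M,M-D\rangle\le\tfrac{\theta^2}{2\mu}\big(3\mathbb E\|M\|^2+\mathbb E\|D\|^2\big).$$
Young's inequality gives $\theta\langle D,z_h-w_*\rangle\le\frac\theta\mu\|D\|^2+\frac\theta2\Phi_h$. Since $\theta\le1$,
$$\Big(1-\frac\theta2\Big)\mathbb E\Phi_h\le(1-\theta)\mathbb E\Phi_{h-1}+\frac{3\theta}{2\mu}\big(\theta\,\mathbb E\|M\|^2+\mathbb E\|D\|^2\big).$$
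Divide by $1-\theta/2\ge1/2$ and use $1-\theta\le(1-\theta/2)^2$. ∎

### B.4 Deriving the convergence bound

**Lemma B.4.** *Let $\Psi(B)$ be a nonnegative combination of powers $B^{-\beta}$ with $0\le\beta\le2$. Suppose that for every integer $B\ge2^{\nu+2}$, an estimator uses at most $2B$ rounds and has a decomposition as in Lemma B.3 with $\theta\,\mathbb E\|M\|^2+\mathbb E\|D\|^2\le\Psi(B)$. With this estimator and the values $\theta,H,B_h$ of Theorem 5.1, the server uses at most $T$ rounds and*
$$\mathbb Ef(w_H)-f^*\le\frac{15}\mu\Psi\Big(\frac{\theta T}{36}\Big)+4\Delta\exp\Big(-\frac{\theta T}{2^{\nu+5}}\Big).$$

*Proof.* Put $\bar B=\theta T/36$. We use $\sum_{j\ge0}e^{-xj}\le1+1/x$ for $x>0$. The number of rounds is at most $2(2^{\nu+2}H+9\bar B/\theta)\le T$.

Since $B_h\ge\bar Be^{-\theta(H-h)/8}$, we have $\Psi(B_h)\le e^{\theta(H-h)/4}\Psi(\bar B)$. Unrolling Lemma B.3 gives
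$$\mathbb E\Phi_H\le e^{-\theta H/2}\Phi_0+\frac{3\theta}\mu\Psi(\bar B)\sum_{j\ge0}e^{-\theta j/4}\le e^{-\theta H/2}\Phi_0+\frac{15}\mu\Psi(\bar B).$$
Finally, $\Phi_0\le2\Delta$, $H\ge T/2^{\nu+4}-1$, and $2\sqrt e\le4$. ∎

**Proof of Theorem 5.1.** For $B\ge2^{\nu+2}$, the value $\rho=\min\{(NB/\theta)^{1/(\nu+1)},B^{1/\nu}\}$ satisfies (1) and $\theta\rho^\nu/(NB)\le1/\rho$. By (4), Lemma B.4 applies with
$$\Psi(B)=\frac{15\sigma^2}K\Big[\Big(\frac\theta{NB}\Big)^{\frac1{\nu+1}}+B^{-\frac1\nu}\Big].$$
Substituting $B=\theta T/36$ gives the theorem. ∎

## Appendix C. Proof of convergence for non-convex objective functions

The parameters of Theorem 6.1 satisfy (1) and $\rho^\nu/(NB)\le1/\rho$. Since $\theta=0$, we have $y_h=w_{h-1}$. By (4), the error $\delta_h=G_h-\nabla f(w_{h-1})$ satisfies
$$\mathbb E\|\delta_h\|^2\le\frac{30\sigma^2}{K\rho}\le\frac{\epsilon^2}2.$$
Smoothness gives $f(w_h)\le f(w_{h-1})-\frac1{2L}\|\nabla f(w_{h-1})\|^2+\frac1{2L}\|\delta_h\|^2$. Summing over $h$,
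$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2L\Delta}H+\frac{\epsilon^2}2\le\epsilon^2.$$
The algorithm uses $H(B+\nu)$ rounds. Here $H\le5L\Delta/\epsilon^2$, and $B+\nu\le2(\rho^{\nu+1}/N+\rho^\nu)$ because $\nu+1\le\rho^\nu$. ∎

## Appendix D. Proof of the upper bound in Section 5.1

The lower bound of Theorem 5.2 is proved in Appendix E. Here we measure gradients in units of $\sigma$, and $\lesssim$ hides constants depending only on $\alpha$ and $\nu$. For $B\ge2^{\nu+2}$, put
$$n=NB/\theta,\qquad\bar\rho=\min\{n^{1/(\nu+1)},B^{1/\nu}\}.$$
By Lemma B.4, it suffices to construct an estimator that uses at most $2B$ rounds and satisfies
$$\theta\,\mathbb E\|M\|^2+\mathbb E\|D\|^2\lesssim n^{-2/(\nu+2)}+\bar\rho^{-2\gamma}.\tag{5}$$

For $\alpha=\infty$, use Estimate with $\rho=\min\{n^{1/(\nu+2)},B^{1/\nu}\}$. Lemma B.2(a) and (c) bound the left side of (5) by $19/\rho^2$, which suffices. Now let $\alpha<\infty$.

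**Centering.** Spend $\nu+1$ preliminary rounds at $w$, and let $c_i$ be the first gradient that device $i$ delivers. It is one of $\nu+1$ samples, so $\mathbb E\|c_i-\nabla f_i(w)\|^\alpha\le\nu+1$. In the next $B+\nu$ rounds, put $x_t^i=g_t^i-c_i$. Then
$$\mathbb E[\|x_t^i\|^\alpha\mid\mathcal F_{t-1}]\le U_i:=(1+\|c_i-\nabla f_i(w)\|)^\alpha,\qquad\mathbb EU_i\lesssim1.$$
The total number of rounds is $B+2\nu+1\le2B$.

**Sorting by magnitude.** Let $J=\lfloor\log_2\bar\rho^{1/\alpha}\rfloor$. Partition $[0,\infty)$ into $I_0=[0,1]$, the intervals $I_\ell=(2^{\ell-1},2^\ell]$ for $1\le\ell\le J$, and $I_{J+1}=(2^J,\infty)$. Put $x_{t,\ell}^i=x_t^i\mathbf 1\{\|x_t^i\|\in I_\ell\}$.

For each $\ell$, compute stakes $s_{t,\ell}^i$ as in Estimate, from the same availability sequence, with a separate quota $B$ and ratio
$$\rho_\ell=\min\{(n2^{\ell\alpha})^{1/(\nu+2)},\bar\rho\}\quad(\ell\le J),\qquad\rho_{J+1}=\bar\rho.$$
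Every active round is charged to every quota, whatever the magnitude of its update. All these ratios satisfy (1). The estimator is
$$G=\frac1N\sum_ic_i+\frac1{NB}\sum_{\ell=0}^{J+1}\sum_{i,t}s_{t,\ell}^ia_t^ix_{t,\ell}^i.$$

The conditional mean $m_\ell^i=\mathbb E[x_{t,\ell}^i\mid\mathcal F_{t-1}]$ does not depend on $t$, and $\sum_\ell m_\ell^i=\nabla f_i(w)-c_i$. Apply (2) to $\zeta_{t,\ell}^i=x_{t,\ell}^i-m_\ell^i$. By Lemma B.1,
$$G-\nabla f(w)=\sum_\ell M_\ell-\sum_\ell D_\ell.$$
For every $\ell$, we have $\mathbb E[\|\zeta_{t,\ell}^i\|^2\mid\mathcal F_{t-1}]\le2^{(\ell-1)(2-\alpha)}U_i$.

**The bounded parts.** For $\ell\le J$, let $b_\ell=2^\ell(n2^{\ell\alpha})^{-1/(\nu+2)}$. Since $\|\zeta_{t,\ell}^i\|\le2^{\ell+1}$, Lemma B.2(a) and (c) give
$$\theta\,\mathbb E\|M_\ell\|^2\lesssim\frac{2^{\ell(2-\alpha)}\rho_\ell^\nu}n\le b_\ell^2,\qquad\|D_\ell\|\lesssim\frac{2^\ell}{\rho_\ell}\le b_\ell+\frac{2^\ell}{\bar\rho}.$$

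**The tail.** We have $2^J\ge\bar\rho^{1/\alpha}/2$ and $n\ge\bar\rho^{\nu+1}$. The conditional $\alpha$-th moment of $\|\zeta_{t,J+1}^i\|$ is at most $2^\alpha U_i$. Lemma B.2(a), and (b) with $r=\alpha$, give
$$\theta\,\mathbb E\|M_{J+1}\|^2\lesssim\frac{\bar\rho^{\,2/\alpha-1+\nu}}n\le\bar\rho^{-2\gamma},\qquad\mathbb E\|D_{J+1}\|^2\lesssim\bar\rho^{-2\gamma}.$$

**Summation.** First, $\sum_{\ell\le J}2^\ell/\bar\rho\le2\bar\rho^{-\gamma}$. Second, $b_\ell$ is a geometric sequence with ratio $2^{1-\alpha/(\nu+2)}$. If $\alpha>\nu+2$, then $\sum_\ell b_\ell\lesssim n^{-1/(\nu+2)}$. If $\alpha<\nu+2$, then
$$\sum_{\ell\le J}b_\ell\lesssim b_J\le\bar\rho^{1/\alpha}(n\bar\rho)^{-1/(\nu+2)}\le\bar\rho^{-\gamma}.$$
The triangle inequality in $L^2$ now proves (5). ∎

## Appendix E. Proof of Proposition 5.1

We use $f_i(w)=\frac\mu2w^2-m_iw$ with oracle $g_i(w,\xi)=\mu w-\xi$, where $m_i=\mathbb E\xi$. Writing $\bar m=\frac1N\sum_im_i$,
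$$f(w)-f^*=\frac{(\mu w-\bar m)^2}{2\mu}.\tag{6}$$
The *record* of a device lists, for each round, its $K$ seeds if it was active and the symbol $\bot$ otherwise. Our adversaries treat devices independently and ignore the queries. The output of any algorithm is therefore a function of the $N$ records and independent randomness.

**Lemma E.1 (Two-point bound).** *Let $P$ and $Q$ be finitely supported seed laws whose means differ by $m$. Suppose that $\mathrm{TV}(P^{\otimes K},Q^{\otimes K})\le p$ and $NTp^\nu K\,\mathrm{KL}(P\|Q)\le1/2$. Then every algorithm has error at least $m^2/(16\mu)$, against a suitable adversary, either when all devices use $P$ or when all use $Q$.*

*Proof.* Under $P$, in an unforced round with seed tuple $x$, the adversary keeps the device active with probability $\min\{1,Q^{\otimes K}(x)/P^{\otimes K}(x)\}$. Under $Q$ it acts symmetrically. In both cases the record entry equals $x$ with probability $\min\{P^{\otimes K}(x),Q^{\otimes K}(x)\}$, and equals $\bot$ with probability at most $p$.

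Only forced rounds therefore contribute to the chain rule for the divergence between the two laws of the records. Each contributes $K\,\mathrm{KL}(P\|Q)$. A given round is forced for a given device with probability at most $p^\nu$. The divergence is thus at most $1/2$, and by Pinsker's inequality so is the total variation distance.

Every real $x$ satisfies $(x-m_P)^2+(x-m_Q)^2\ge m^2/2$, where $m_P,m_Q$ are the two means. Integrating against the minimum of the two laws shows that the two mean squared errors of $\mu\hat w$ sum to at least $m^2/4$. Now apply (6). ∎

A *spike law* with parameter $q$ takes one nonzero value with probability $q$ and the value zero otherwise.

**Lemma E.2 (Decoy bound).** *Let $Q$ be a spike law with mean $m$ and $T(Kq)^\nu\le1/2$. For every $N$, every algorithm has error at least $m^2/(32\mu)$, against a suitable adversary, on some problem in which each device has seed law $Q$ or has all seeds zero.*

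*Proof.* Under $Q$, a round contains a nonzero seed with probability $p=1-(1-q)^K\le Kq<1$. Consider the rule that aborts exactly the unforced rounds containing a nonzero seed. Let $\mathcal R$ be the law of the resulting record. Let $\mathcal E$ be the set of records that contain a forced round, and put $\pi=\mathcal R(\mathcal E)\le Tp^\nu\le1/2$.

*A device with zero seeds can produce $\mathcal R(\cdot\mid\mathcal E^c)$.* Under this law every delivered seed is zero. The adversary draws the record in advance and follows its availability pattern.

*If $\pi>0$, a device with seed law $Q$ can produce $\mathcal R(\cdot\mid\mathcal E)$.* Under $\mathcal R$, aborts are independent Bernoulli$(p)$ events until the first forced round. Let $\varphi_t(j)$ be the probability that such aborts, started from inactivity $j$ after round $t$, lead to a forced round among $t+1,\dots,T$. Using the same coins for different starting values shows that $\varphi_t(j)$ is non-decreasing in $j$.

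Suppose that no forced round has occurred and the inactivity after round $t-1$ is $j<\nu$. Conditionally on $\mathcal E$, round $t$ is aborted with probability
$$p'=\frac{p\,\varphi_t(j+1)}{p\,\varphi_t(j+1)+(1-p)\varphi_t(0)}\ge p,$$
and otherwise delivers only zeros. The denominator is positive at every state that the conditioned record can reach. The adversary realizes this transition by aborting if some seed is nonzero, and otherwise aborting with probability $(p'-p)/(1-p)$. From the first forced round onward the conditioning has no effect, and the adversary follows the original rule. We call such a device a *decoy*.

Now compare two experiments. In the first, all devices use $Q$ and the original rule, so $\bar m=m$. In the second, each device is independently a decoy with probability $\pi$, and otherwise has zero seeds and produces $\mathcal R(\cdot\mid\mathcal E^c)$. In both experiments the records have law $\mathcal R^{\otimes N}$. In the second, $\bar m=mZ/N$, where $Z$ is the number of records in $\mathcal E$. Under the common law,
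$$\mathbb E(\mu\hat w-m)^2+\mathbb E(\mu\hat w-mZ/N)^2\ge\frac{m^2}2\mathbb E(1-Z/N)^2\ge\frac{m^2}2(1-\pi)^2\ge\frac{m^2}8.$$
By (6), one experiment has error at least $m^2/(32\mu)$. If it is the second, then some fixed choice of decoys has at least this error. ∎

**Completing the lower bounds.** For $\alpha\in[2,\infty]$ and $\gamma=1-1/\alpha$, let $Q$ be the spike law with nonzero value $\frac\sigma2q^{-1/\alpha}$. Its centered $L^\alpha$ norm is at most $\sigma$, and its mean is $\frac\sigma2q^\gamma$. We use three constructions.

1. Let $P$ be the point mass at zero, $q=(NT)^{-1/(\nu+1)}/(2K)$ and $p=Kq$. Then $\mathrm{KL}(P\|Q)=-\log(1-q)\le2q$, so $NTp^\nu K\,\mathrm{KL}(P\|Q)\le2^{-\nu}$. Lemma E.1 gives error at least $\sigma^2q^{2\gamma}/(64\mu)$.
2. Let $q=(2T)^{-1/\nu}/K$. Lemma E.2 gives error at least $\sigma^2q^{2\gamma}/(128\mu)$.
3. Let $K=1$ and $p=\frac14(NT)^{-1/(\nu+2)}$. Let $P'$ be uniform on $\{\pm\sigma/2\}$, and let $Q'$ on the same set give mass $\frac12+p$ to $\sigma/2$. The noise is bounded by $\sigma$, the total variation distance is $p$, and $\mathrm{KL}(P'\|Q')=-\frac12\log(1-4p^2)\le4p^2$. Lemma E.1 gives error at least $\sigma^2p^2/(16\mu)$.

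For $\alpha=2$, the first two bounds are at least
$$\frac{\sigma^2}{128\mu K}(NT)^{-\frac1{\nu+1}}\qquad\text{and}\qquad\frac{\sigma^2}{256\mu K}T^{-\frac1\nu}.$$
Their maximum proves Proposition 5.1. For $K=1$ and $\alpha>2$, the maximum of all three proves the lower bound in Theorem 5.2. In every case, $f(0)-f^*=\bar m^2/(2\mu)\le\sigma^2/(\mu K)$. ∎

**Remark E.1.** Unlike [1], we do not require all devices to respond in round 1. That requirement adds $N$ forced rounds in Lemma E.1. When $T\ge N^\nu$, dividing $q$ by four in the first construction keeps the divergence below $1/2$, so the leading term is unchanged up to a constant. Our proof of the second term does not cover that variant.

## Appendix F. Proof of Proposition 6.1

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By [14] and [15, Lemma 2], for each $d\ge1$ there is a function $F:\mathbb R^d\to\mathbb R$ such that:

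- $F(0)-\inf F\le12d$, and $\nabla F$ is $152$-Lipschitz;
- $\|\nabla F(x)\|_\infty\le23$ and $\operatorname{prog}(\nabla F(x))\le\operatorname{prog}(x)+1$ for all $x$;
- $\|\nabla F(x)\|>1$ whenever $\operatorname{prog}(x)<d$.

Set $\lambda=304\epsilon/L$, $d=\lfloor L\Delta/(7296\epsilon^2)\rfloor\ge1$, and $f_i(w)=f(w)=2\epsilon\lambda F(w/\lambda)$. Then $\nabla f$ is $L$-Lipschitz, $f(0)-f^*\le\Delta$, and $\|\nabla f(w)\|>2\epsilon$ whenever $\operatorname{prog}(w)<d$.

Let $\xi$ be Bernoulli with parameter $q=(46\epsilon)^2/\sigma^2\le1$. As in [15], the oracle returns $\nabla f(w)$ with coordinate $\operatorname{prog}(w)+1$, if it exists, multiplied by $\xi/q$. This oracle is unbiased and has variance at most $(46\epsilon)^2/q=\sigma^2$. It also satisfies
$$\operatorname{prog}(g_i(w,\xi))\le\operatorname{prog}(w)+\xi.$$

The adversary aborts exactly the unforced rounds in which some seed of the device equals one. Let $X$ count the seeds equal to one among all delivered rounds of all devices. By induction over rounds and local queries, the output of a zero-respecting algorithm satisfies $\operatorname{prog}(\hat w)\le X$.

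A seed is counted in $X$ only if it equals one and each of that device's preceding $\nu$ rounds also contained a one. Hence $\mathbb EX\le NT(Kq)^{\nu+1}$. If this is at most $d/2$, Markov's inequality gives $X<d$ with probability at least $1/2$, and then $\mathbb E\|\nabla f(\hat w)\|^2\ge2\epsilon^2$. Achieving $\epsilon^2$ therefore requires
$$T>\frac{d}{2N(Kq)^{\nu+1}}\ge\frac{L\Delta}{29184\,N\epsilon^2}\Big(\frac{\sigma^2}{2116\,K\epsilon^2}\Big)^{\nu+1}.\qquad∎$$

## Appendix G. The other adversaries in Section 7

**Seeds through round $t-1$.** In $B$ rounds, each device responds at least $k=\lfloor B/(\nu+1)\rfloor$ times. Average the first $k$ responses of every device. Whether a sample is used is decided before it is drawn, so this estimator is unbiased with variance at most $\sigma^2/(NKk)$. Lemma B.4 applies with $D=0$ and $\Psi(B)=2\theta(\nu+1)\sigma^2/(NKB)$. The error is $\mathcal O\big((\nu+1)\sigma^2/(\mu NKT)\big)$ plus the exponential term.

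**Seeds through round $t+1$.** Use the quadratics of Appendix E with $K=1$ and seeds $\sigma\cdot\text{Bernoulli}(1/3)$ or $\sigma\cdot\text{Bernoulli}(2/3)$. Group the rounds into consecutive pairs. The number of nonzero seeds in a pair has law $(4,4,1)/9$ in the first problem and $(1,4,4)/9$ in the second. Under the monotone coupling these counts differ by at most one. Placing the nonzero seeds in a common random order couples the two pairs so that they differ in at most one position.

Having seen its own pair, the adversary draws the other pair from this coupling and aborts the round in which they differ, if any. No device misses more than two consecutive rounds, and the records have the same law in both problems. The means differ by $\sigma/3$, so by (6) every algorithm has error at least $\sigma^2/(72\mu)$ on one of them, for all $N$ and $T$. ∎
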